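# Monotone Couplings and Sharp Mean Field Bounds in Log-Supermodular Models of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In attractive graphical models, both mean field theory and loopy belief propagation (BP) give lower bounds on the partition function $Z$. We determine how loose the optimized bounds can be. For every log-supermodular model on finitely many variables with finite ordered alphabets, we prove that the best naive mean field bound underestimates $\log Z$ by at most half the sum of the marginal entropies. The fields, the interaction strengths, and the order of the interactions are unrestricted. For $n$ binary variables this gives $Z\le 2^{n/2}Z_{\rm MF}$, with equality only when the variables are locked together in independent, unbiased pairs. On general binary factor graphs with log-supermodular potentials, the same factor is sharp for the best Bethe bound when $n$ is even. In contrast, for the higher-order models with non-negative central moments studied by Sudderth, Wainwright, and Willsky, the worst ratio is $2^{n-1}$, as it is for arbitrary binary models.

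## 1 Introduction

Learning and model comparison with graphical models require the partition function, a sum over exponentially many configurations. Variational methods replace this sum by an optimization problem. The naive mean field method optimizes over product distributions and always gives a lower bound [9]. The Bethe approximation, whose stationary points are the fixed points of loopy BP [17], is usually more accurate but can err in either direction.

For attractive models, the direction of the error is known. Using the loop series of Chertkov and Chernyak [4], Sudderth, Wainwright, and Willsky [14] proved that the Bethe approximation is a lower bound at binary fixed points with suitably aligned beliefs and non-negative central moments. Ruozzi [12] proved the same bound for all binary models with log-supermodular potentials, and suggested looking for upper bounds as well. The experiments in [14] found the Bethe bound to be much tighter than mean field. They also exhibited a loss of $\log 2$ at strong coupling, where BP selects one of two equally likely configurations. It is natural to ask how far such losses can accumulate, and whether higher-order interactions create worse ones.

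Existing error bounds do not answer these questions. Estimates of the mean field error in terms of the interactions [3, 7, 8] deteriorate as the couplings grow. Clamping bounds the Bethe error of a pairwise model by the size of a feedback vertex set [16], but on dense graphs this saves only a constant over the trivial factor $2^n$. A sharp answer is known for the permanent, where Anari and Rezaei [2] obtained the factor $2^{n/2}$ and Dong and Jain [6] refined it for graphs of large girth. We know of no published bound $c^n$ with $c<2$, for either approximation, that covers all binary log-supermodular models.

Our first contribution is the sharp bound. For every log-supermodular distribution $p$ on a product of finite ordered alphabets,

$$\min_{q\ \text{product}}\mathrm{KL}(q\,\|\,p)\;=\;\log Z-\log Z_{\rm MF}\;\le\;\frac12\sum_{s}H(p_s). \tag{1}$$

In the binary case, the worst model repeats the $\log 2$ loss on $n/2$ disjoint pairs. Interactions among many variables at once can do no more harm. We also find, for each hypergraph, all non-negative weights that can replace the coefficients $\frac12$ in eq. (1). They depend only on which pairs of variables share a factor. The central moment condition of [14] behaves differently: with third-order potentials it already violates eq. (1).

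Our second contribution is the method of proof. Sec. 3 bounds $Z$ from above by two mean field problems, confined to lie above and below a common random configuration. The key step is an information inequality for monotonically coupled variables. Sec. 4 derives the error bounds and constructs the extremal models.

## 2 Undirected Graphical Models

Let $G=(V,C)$ be a hypergraph with $n$ vertices, in which hyperedges may be repeated. Each variable $X_s$ takes values in a finite interval of integers $\mathcal X_s$, and $\mathcal X:=\prod_s\mathcal X_s$. Non-negative potentials define

$$f(x):=\prod_{s\in V}\psi_s(x_s)\prod_{c\in C}\psi_c(x_c),\qquad Z:=\sum_{x\in\mathcal X}f(x),\qquad p(x):=\frac{f(x)}{Z}. \tag{2}$$

We always assume $Z>0$. We write $H$ for entropy, $I$ for mutual information, $\mu_s$ for the marginals of a distribution $\mu$, and $x_{\setminus s}$ for $x$ with coordinate $s$ removed. Logarithms are natural, and $0\log 0=0$.

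### 2.1 Two Notions of Attraction

We order $\mathcal X$ coordinatewise, and let $x\wedge y$ and $x\vee y$ denote coordinatewise minima and maxima. A *chain* is a totally ordered subset. A function $g$ is *supermodular* if $g(x)+g(y)\le g(x\wedge y)+g(x\vee y)$ for all $x,y$. A non-negative function $f$ is *log-supermodular*, or MTP$_2$, if

$$f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y. \tag{3}$$

This property is preserved by products, by arbitrary single-variable potentials, and by restriction to smaller alphabets.

A second notion was introduced for binary variables in [14]. Given BP pseudo-marginals $\{\tau_s,\tau_c\}$, define the central moments

$$\kappa_a:=\mathbb E_{\tau_c}\Big[\prod_{s\in a}\big(X_s-\tau_s(1)\big)\Big],\qquad \emptyset\ne a\subseteq c.$$

We call a model *moment-attractive* if it has a BP fixed point at which all $\tau_s(1)\le\frac12$ and all $\kappa_a\ge0$. At such a fixed point every loop correction is non-negative, so the Bethe approximation is a lower bound [14, Thm. 2]. For a distribution on two binary variables, non-negative covariance is equivalent to eq. (3). For larger factors the two conditions differ.

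### 2.2 Mean Field and Bethe Variational Principles

For a product distribution $q=\prod_s q_s$, let

$$F(q):=\mathbb E_q[\log f]+\sum_s H(q_s)=\log Z-\mathrm{KL}(q\,\|\,p),\qquad \log Z_{\rm MF}:=\max_q F(q). \tag{4}$$

For locally consistent pseudo-marginals $\tau$, the Bethe objective is

$$\sum_s\mathbb E_{\tau_s}[\log\psi_s]+\sum_c\mathbb E_{\tau_c}[\log\psi_c]+\sum_sH(\tau_s)-\sum_c\Big(\sum_{s\in c}H(\tau_s)-H(\tau_c)\Big). \tag{5}$$

We denote its maximum by $\log Z_\beta$. For positive potentials, this maximum is attained at a BP fixed point [17]. All of our guarantees concern the global optima $Z_{\rm MF}$ and $Z_\beta$.

Taking each $\tau_c$ to be a product shows that $Z_{\rm MF}\le Z_\beta$. For any binary model, $Z$ is a sum of $2^{n-1}$ terms $f(y,0)+f(y,1)$. Each term equals $e^{F(q)}$ for some $q$ with only one random coordinate. Hence

$$Z\le 2^{n-1}Z_{\rm MF}\le 2^{n-1}Z_\beta. \tag{6}$$

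## 3 Monotone Couplings and Confined Mean Field Problems

Given a distribution $\mu$ on $\mathcal X$, apply the quantile function of each marginal $\mu_s$ to one common uniform random variable. We denote the law of the resulting vector by $\mu^{\uparrow}$. This *monotone coupling* has the same marginals as $\mu$ and is supported on a chain. A classical rearrangement inequality [10], reproved in the Appendix, states that

$$\mathbb E_\mu[g]\le\mathbb E_{\mu^\uparrow}[g]\qquad\text{for every supermodular }g:\mathcal X\to\mathbb R. \tag{7}$$

### 3.1 An Information Inequality for Mixtures of Chains

Several variables can jointly determine a bit about which each one alone is uninformative. We first show that a monotone predictor cannot exploit this effect if both conditional distributions are supported on chains.

**Proposition 1.** *Let $B$ be a non-constant binary random variable, and let $Y=(Y_t)$ take values in a finite product of finite ordered sets. Suppose that for $b=0,1$, the law of $Y$ given $B=b$ is supported on a chain $K_b$. Let $r_1$ be a non-decreasing function of $y$ with values in $(0,1)$, and let $r_0:=1-r_1$. Then*

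$$\mathbb E[-\log r_B(Y)]\;\ge\;H(B)-\sum_t I(B;Y_t). \tag{8}$$

*Proof.* We use the representation of logarithmic loss as a mixture of classification losses [13]. For $\lambda\in(0,1)$, the cost of guessing $B=1$ exactly when $Y\in T$ is

$$\ell_\lambda(T):=\frac{\mathbb P(B=1,\,Y\notin T)}{\lambda}+\frac{\mathbb P(B=0,\,Y\in T)}{1-\lambda}.$$

We have $-\log u=\int_u^1 d\lambda/\lambda$ and $-\log(1-u)=\int_0^u d\lambda/(1-\lambda)$. Thus any $[0,1]$-valued function $\pi_1(y)$, with $\pi_0:=1-\pi_1$, satisfies

$$\mathbb E[-\log\pi_B(Y)]=\int_0^1\ell_\lambda(\{\pi_1>\lambda\})\,d\lambda. \tag{9}$$

Let $\ell_\lambda^t$ be the least cost of a set that depends only on coordinate $t$. Let $\ell^{\circ}_\lambda$ be the lesser of the costs of the empty set and the whole space, so that $\ell_\lambda^t\le\ell_\lambda^\circ$. These two minima are attained by thresholding $\mathbb P(B=1\mid Y_t)$ and $\mathbb P(B=1)$, respectively, at $\lambda$. By eq. (9),

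$$\int_0^1\ell_\lambda^t\,d\lambda=H(B\mid Y_t),\qquad \int_0^1\ell^\circ_\lambda\,d\lambda=H(B). \tag{10}$$

Now fix $\lambda$ and let $T:=\{r_1>\lambda\}$. We construct a set $T'$, depending on at most one coordinate, that contains $K_1\cap T$ and is disjoint from $K_0\setminus T$.

If $K_1\cap T$ is empty, take $T'=\emptyset$. If $K_0\setminus T$ is empty, take the whole space. Otherwise, let $u$ be the least element of $K_1\cap T$, and let $v$ be the greatest element of $K_0\setminus T$. Since $r_1(u)>r_1(v)$ and $r_1$ is non-decreasing, we cannot have $u\le v$. Hence $u_t>v_t$ for some $t$, and we take $T':=\{y: y_t\ge u_t\}$.

Almost surely, $T'$ guesses $B$ correctly whenever $T$ does. Therefore $\ell_\lambda(T')\le\ell_\lambda(T)$, and

$$\ell_\lambda^\circ-\ell_\lambda(T)\;\le\;\ell_\lambda^\circ-\ell_\lambda(T')\;\le\;\sum_t\big(\ell^\circ_\lambda-\ell^t_\lambda\big).$$

The last step holds because every summand is non-negative. Integrating over $\lambda$ and applying eqs. (9) and (10) gives eq. (8). $\square$

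### 3.2 An Upper Bound from Two Mean Field Problems

For each configuration $x$, consider the mean field problems confined to lie above and below $x$:

$$U(x):=\max\{F(q): q(\{y\ge x\})=1\},\qquad L(x):=\max\{F(q): q(\{y\le x\})=1\}. \tag{11}$$

Both values are at most $\log Z_{\rm MF}$. The Appendix verifies that $U$ and $L$ are supermodular whenever $f$ is positive and log-supermodular.

**Proposition 2.** *If $f$ is log-supermodular, then every distribution $\mu$ on $\mathcal X$ satisfies*

$$2\big(\mathbb E_\mu[\log f]+H(\mu)\big)\;\le\;\mathbb E_{\mu^\uparrow}[U+L]+\sum_{t\in V}H(\mu_t). \tag{12}$$

*Proof.* We assume $f>0$ here, and remove this assumption in the Appendix. The proof is by induction on $|\mathcal X|$. If $|\mathcal X|=1$, then $U=L=\log f$ and equality holds.

Otherwise, choose $s$ with $|\mathcal X_s|\ge2$. Split $\mathcal X_s$ into a lower interval $A_0$ and an upper interval $A_1$, both non-empty. Let $U_b$ and $L_b$ be the functions of eq. (11) for the model restricted to $x_s\in A_b$. On that set, $U\ge U_b$ and $L\ge L_b$. For a configuration $y$ of the other variables, define

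$$r_b(y):=p(X_s\in A_b\mid X_{\setminus s}=y).$$

For $a\in A_0$, $a'\in A_1$ and $y\le y'$, eq. (3) gives

$$f(a',y)\,f(a,y')\le f(a,y)\,f(a',y'). \tag{13}$$

Summing over $a$ and $a'$ shows that $r_1$ is non-decreasing.

We first bound the gain from removing the restriction. We claim that

$$U(x)+L(x)\;\ge\;U_b(x)+L_b(x)-\log r_b(x_{\setminus s})\qquad\text{whenever }x_s\in A_b. \tag{14}$$

Suppose that $b=0$, and put $y=x_{\setminus s}$. Let $q$ attain $U_0(x)$, and define

$$g(a):=\exp\mathbb E_{q}[\log f(a,X_{\setminus s})],\qquad h:=\sum_{t\ne s}H(q_t).$$

Holding the other marginals fixed and optimizing only $q_s$ gives

$$U_0(x)=h+\log\sum_{a\in A_0,\ a\ge x_s}g(a),\qquad U(x)\ge h+\log\sum_{a\in\mathcal X_s,\ a\ge x_s}g(a).$$

Under $q$ we have $X_{\setminus s}\ge y$. Averaging the logarithm of eq. (13) over $y'=X_{\setminus s}$ thus yields $f(a',y)g(a)\le f(a,y)g(a')$. Summing over $a\in A_0$ and $a'\in A_1$, we obtain

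$$U(x)-U_0(x)\ge\log\Big(1+\frac{\sum_{a'\in A_1}g(a')}{\sum_{a\in A_0}g(a)}\Big)\ge\log\Big(1+\frac{r_1(y)}{r_0(y)}\Big)=-\log r_0(y).$$

Together with $L\ge L_0$, this proves eq. (14) for $b=0$. Reversing the order of every alphabet preserves eq. (3) and exchanges $U$ with $L$, which gives the case $b=1$.

Now let $X\sim\mu$, and let $B$ be the indicator of the event $X_s\in A_1$. If $B$ is constant, eq. (12) follows directly from the induction hypothesis for the restricted model. Otherwise, let $\mu^b$ be the law of $X$ given $B=b$. Let $Y$ have conditional law $(\mu^b)^\uparrow$ given $B=b$. For each $t$, the pairs $(B,Y_t)$ and $(B,X_t)$ have the same law. In particular, $Y$ has the marginals of $\mu$, and $Y_s\in A_B$.

Since $U+L$ is supermodular, eqs. (7) and (14) give

$$\mathbb E_{\mu^\uparrow}[U+L]\;\ge\;\mathbb E[U(Y)+L(Y)]\;\ge\;\mathbb E[U_B(Y)+L_B(Y)]+\mathbb E[-\log r_B(Y_{\setminus s})].$$

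We apply the induction hypothesis to the first term on the right, and Prop. 1 to the second:

$$\mathbb E_{\mu^\uparrow}[U+L]\;\ge\;2\mathbb E_\mu[\log f]+2H(X\mid B)-\sum_{t\in V}H(X_t\mid B)+H(B)-\sum_{t\ne s}I(B;X_t).$$

Because $B$ is a function of $X_s$, we have

$$H(X\mid B)=H(\mu)-H(B),\qquad H(X_s\mid B)=H(\mu_s)-H(B).$$

For $t\ne s$, we have $H(X_t\mid B)+I(B;X_t)=H(\mu_t)$. The terms $H(B)$ cancel, leaving eq. (12). $\square$

The one-sided estimate behind eq. (14) is related to the semigradient bounds of Djolonga and Krause [5]. Induction by clamping has been used for Bethe lower bounds [16], and clamping is known to tighten upper bounds based on marginal entropies [18]. The proof of Dong and Jain [6] also tracks a sum of local entropy terms under conditioning. The ingredients specific to our argument are the pair $U,L$ and Prop. 1. Neither refers to a factorization of $f$, so the order of the interactions plays no role.

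## 4 Sharp Error Bounds in Attractive Models

### 4.1 Partition Function Bounds for Log-Supermodular Models

We say that two variables with a common alphabet are *locked* by the potential $\mathbf 1[x_s=x_t]$, which is log-supermodular.

**Theorem 1.** *Let $f$ be a non-negative log-supermodular function on a finite product $\mathcal X$ of finite ordered alphabets, with $Z>0$. Then*

$$0\le\log Z-\log Z_{\rm MF}\le\frac12\sum_sH(p_s),\qquad\text{and hence}\qquad Z\le|\mathcal X|^{1/2}Z_{\rm MF}. \tag{15}$$

*For binary variables, $Z=2^{n/2}Z_{\rm MF}$ if and only if $f$ is a positive multiple of $\prod_{(s,t)\in M}\mathbf 1[x_s=x_t]$ for some perfect matching $M$ of $V$.*

*Proof.* Since $U,L\le\log Z_{\rm MF}$, Prop. 2 shows that every distribution $\mu$ satisfies

$$\mathbb E_\mu[\log f]+H(\mu)-\frac12\sum_sH(\mu_s)\le\log Z_{\rm MF}. \tag{16}$$

Taking $\mu=p$ gives eq. (15). For a perfect matching of locked pairs, the only product distributions with $F(q)>-\infty$ are point masses. Thus $Z/Z_{\rm MF}=|\mathcal X|^{1/2}$, for any common alphabet size.

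We prove the binary converse by induction on $n$, the case $n=0$ being trivial. Normalize so that $Z_{\rm MF}=1$ and $Z=2^{n/2}$. Then $f\le1$. By eq. (15), every marginal is uniform, so $p^\uparrow$ is uniform on the two constant configurations $\mathbf 0$ and $\mathbf 1$. We have

$$U(\mathbf 0)=L(\mathbf 1)=0,\qquad L(\mathbf 0)=\log f(\mathbf 0),\qquad U(\mathbf 1)=\log f(\mathbf 1).$$

Eq. (12) with $\mu=p$ therefore forces $f(\mathbf 0)=f(\mathbf 1)=1$.

By eq. (3), the support $S$ of $f$ is closed under $\wedge$ and $\vee$. Let $y$ be a minimal non-zero element of $S$, and let $A:=\{s:y_s=1\}$. Every $x\in S$ is constant on $A$, because $x\wedge y\in\{\mathbf 0,y\}$. Also $|A|\ge2$, since otherwise $Z_{\rm MF}\ge f(\mathbf 0)+f(y)>1$.

Let $f_b$ be the function obtained by setting all variables in $A$ to $b$. Both $f_0$ and $f_1$ are non-zero, with mean field values at most one. By eq. (15),

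$$2^{n/2}=Z(f_0)+Z(f_1)\le2\cdot2^{(n-|A|)/2}.$$

Thus $|A|=2$, and each $f_b$ attains equality with mean field value one. By induction, $f_b$ is the indicator of a set $S_b$ defined by a perfect matching of $V\setminus A$. In particular, $\mathbf 1-y\in S$. Taking joins with $y$ shows that $S_0\subseteq S_1$, and taking meets with $\mathbf 1-y$ shows that $S_1\subseteq S_0$. Adding the pair $A$ to this common matching completes the proof. $\square$

Eq. (16) also shows that the spectral norm of a log-supermodular tensor is at most its mean field value. For non-negative vectors $a_s$ of unit Euclidean norm,

$$\sum_xf(x)\prod_sa_s(x_s)\le Z_{\rm MF}.$$

To see this when the left side is positive, take $\mu\propto f\prod_sa_s$ and use $\mathbb E_{\mu_s}[\log a_s^2]\le-H(\mu_s)$.

### 4.2 Partition Function Bounds for a Given Factor Graph

When the hypergraph is fixed, the coefficients $\frac12$ can be redistributed among the variables. The next theorem identifies all ways of doing so.

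**Theorem 2.** *Fix $G=(V,C)$, alphabets with at least two elements, and weights $w_s\ge0$. The inequality*

$$\log Z-\log Z_{\rm MF}\le\sum_sw_sH(p_s) \tag{17}$$

*holds for all models on $G$ with log-supermodular potentials if and only if $w_s+w_t\ge1$ for every two distinct variables $s,t$ that share a factor.*

*Proof.* For necessity, restrict $s$ and $t$ to two states each, lock them in an order-preserving way, and fix all other variables. Eq. (17) then reads $\log2\le(w_s+w_t)\log2$.

For sufficiency, we may truncate the weights so that $w_s\le1$. We use the standard half-integral rounding of fractional vertex covers [11]. Draw $\theta$ uniformly from $(0,\frac12)$. Round $w_s$ to $0$ if $w_s<\theta$, to $1$ if $w_s>1-\theta$, and to $\frac12$ otherwise. The rounded weights satisfy the same constraints and have mean $w$. Since eq. (17) is linear in $w$, it suffices to treat weights in $\{0,\frac12,1\}$.

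Let $V_0,V_{1/2},V_1$ be the corresponding sets of variables. Clamp $V_1$ to a configuration $z$ of positive probability, and let $Z(z)$ be the resulting partition function. A variable in $V_0$ shares factors only with variables in $V_1$. After clamping, it is independent of all the others and contributes no mean field error. The clamped mean field value is at most $Z_{\rm MF}$. Applying Thm. 1 to $V_{1/2}$ therefore gives

$$\log Z(z)\le\log Z_{\rm MF}+\frac12\sum_{s\in V_{1/2}}H(X_s\mid X_{V_1}=z),\qquad X\sim p.$$

Substitute this into the identity $\log Z=H(X_{V_1})+\mathbb E[\log Z(X_{V_1})]$. Eq. (17) follows because entropy is subadditive and conditioning does not increase it. $\square$

Join two variables whenever they share a factor, and let $\nu$ and $\nu^*$ be the matching number and fractional matching number of this graph. Over binary models on $G$ with log-supermodular potentials,

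$$2^{\nu}\le\sup Z/Z_{\rm MF}\le2^{\nu^*}.$$

The lower bound comes from locking a maximum matching. The upper bound follows from Thm. 2 and linear programming duality. The two agree whenever the graph is bipartite or has a perfect matching.

### 4.3 Worst-Case Comparison of Mean Field and Bethe Lower Bounds

We now bound both the error of the Bethe approximation and its advantage over mean field.

**Theorem 3.** *Every binary factor graph with log-supermodular potentials satisfies*

$$Z_{\rm MF}\le Z_\beta\le Z\le2^{n/2}Z_{\rm MF}. \tag{18}$$

*For even $n$ and each integer $0\le j\le n/2$, some such factor graph has $Z/Z_\beta=2^j$ and $Z_\beta/Z_{\rm MF}=2^{n/2-j}$. These ratios are also limits of ratios for strictly positive attractive potentials.*

*Proof.* The inequality $Z_\beta\le Z$ for binary log-supermodular potentials is due to Ruozzi [12, Cor. 4.2]. The other two inequalities were proved above.

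Consider one pair locked by $d$ identical factors. When eq. (5) is finite, both node entropies and all factor entropies equal some $h\in[0,\log2]$, and the objective is $(2-d)h$. Thus $Z_\beta=2$ for $d=1$, and $Z_\beta=1$ for $d=2$. In both cases $Z=2$ and $Z_{\rm MF}=1$. All three quantities are multiplicative over components, so we take $j$ pairs with $d=2$ and $n/2-j$ pairs with $d=1$.

For positive examples, replace each zero of the locking potentials by $\varepsilon$. As $\varepsilon\downarrow0$, the optimal values converge by the limiting argument in the Appendix. $\square$

The moment condition of [14] gives a Bethe lower bound as well. However, it gives no control of the error beyond eq. (6).

**Theorem 4.** *For $n\ge2$, the supremum of $Z/Z_\beta$ over strictly positive moment-attractive models on $n$ binary variables is $2^{n-1}$. If factors have at most $k$ variables, where $k\ge2$ divides $n$, the supremum is at least $2^{(1-1/k)n}$. The same statements hold for $Z/Z_{\rm MF}$.*

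*Proof.* The upper bound is eq. (6). For the lower bounds, take a block of $k$ variables and place on it $k$ copies of the potential

$$\psi(x)=\begin{cases}1&\text{if }\prod_s(2x_s-1)=1,\\ \varepsilon&\text{otherwise,}\end{cases}\qquad 0<\varepsilon<1.$$

Uniform messages form a BP fixed point, with $\tau_s(1)=\frac12$ and $\tau_c\propto\psi$. The central moments of proper non-empty subsets vanish, while $\kappa_c=2^{-k}(1-\varepsilon)/(1+\varepsilon)>0$. The model is therefore moment-attractive.

At $\varepsilon=0$ we have $Z=2^{k-1}$. If eq. (5) is finite, then under each $\tau_c$ any one variable is a function of the others. Hence

$$\sum_sH(\tau_s)-H(\tau_c)\ge\max_sH(\tau_s).$$

The Bethe objective is thus at most $\sum_sH(\tau_s)-k\max_sH(\tau_s)\le0$. A point mass attains zero, so $Z_\beta=Z_{\rm MF}=1$.

As in Thm. 3, both ratios tend to $2^{k-1}$ as $\varepsilon\downarrow0$. Taking $n/k$ disjoint blocks proves the second claim, and $k=n$ proves the first. $\square$

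The exponential rates in these examples do not depend on repeated hyperedges. By subadditivity of entropy, merging two factors on disjoint sets of variables changes neither $Z$ nor $Z_\beta$. It also preserves both forms of attraction. Given $k+1$ blocks with $k$ factors each, we can perform one such merge for every two blocks. No factor's variables are then contained in those of another.

## 5 Discussion

For log-supermodular models on finite ordered alphabets, the best product distribution loses at most half the sum of the marginal entropies, regardless of the order of the interactions. In the binary case this gives a converse to the lower bounds of [12] and, for pairwise models, of [14]. The converse is sharp on general factor graphs. It also separates the two higher-order notions of attraction, whose worst-case ratios are $2^{n/2}$ and $2^{n-1}$ for even $n$.

Our argument leaves two questions unresolved. For odd $n$, we do not know whether $Z\le2^{(n-1)/2}Z_{\rm MF}$ for all binary log-supermodular models. By the Tutte–Berge formula, this would make $2^\nu$ the exact worst-case mean field ratio on every hypergraph. Also, our extremal Bethe examples contain factors that share two variables. Without such overlaps, locked triangles give the ratio $2^{\lfloor n/3\rfloor}$, and our method does not decide whether that is the worst case.

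## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43:183–185, 1978.

[2] N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. In *FOCS*, 2019.

[3] F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.

[4] M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009, 2006.

[5] J. Djolonga and A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. In *NIPS*, 2014.

[6] D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017, 2026.

[7] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

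[8] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. In *COLT*, 2018.

[9] M. I. Jordan, Z. Ghahramani, T. S. Jaakkola, and L. K. Saul. An introduction to variational methods for graphical models. *Machine Learning*, 37:183–233, 1999.

[10] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 60:176–179, 1953.

[11] G. L. Nemhauser and L. E. Trotter. Properties of vertex packing and independence system polyhedra. *Math. Programming*, 6:48–61, 1974.

[12] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, pages 117–125, 2012. arXiv:1202.6035.

[13] M. J. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 17:1856–1879, 1989.

[14] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *NIPS*, 2007.

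[15] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[16] A. Weller and T. Jebara. Clamping variables and approximate inference. In *NIPS*, pages 909–917, 2014.

[17] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. IT*, 51:2282–2312, 2005.

[18] J. Zhao, J. Djolonga, S. Tschiatschek, and A. Krause. Improving optimization-based approximate inference by clamping variables. In *UAI*, 2017.

## Appendix: Rearrangement, Supermodularity, and Hard Constraints

**Rearrangement.** To prove eq. (7), consider the distributions with the marginals of $\mu$ that maximize $\mathbb E[g]$. Among them, choose one that maximizes $\mathbb E[(\sum_sX_s)^2]$. Suppose that its support contains incomparable points $x$ and $y$. Move a small equal mass from these two points to $x\wedge y$ and $x\vee y$. The marginals are unchanged, the first objective does not decrease, and the second strictly increases. This is a contradiction, so the support is a chain. Listing the chain in order expresses every coordinate as a non-decreasing function of one uniform variable. The distribution is therefore $\mu^\uparrow$.

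**Supermodularity of $U$ and $L$.** Let $f$ be positive and log-supermodular, and let $q,q'$ be product distributions. Generate $X\sim q$ and $X'\sim q'$ by applying the two quantile functions at each site to the same uniform variable, independently across sites. Then $X\vee X'$ and $X\wedge X'$ have product laws, which we call $q^\vee$ and $q^\wedge$. By eq. (3),

$$\mathbb E_q[\log f]+\mathbb E_{q'}[\log f]\le\mathbb E_{q^\vee}[\log f]+\mathbb E_{q^\wedge}[\log f].$$

The distribution functions of $q_s^\vee$ and $q_s^\wedge$ are the pointwise minimum and maximum of those of $q_s$ and $q'_s$. Taking increments shows that $q^\vee_s(a)$ and $q_s^\wedge(a)$ lie between $q_s(a)$ and $q'_s(a)$, and have the same sum. Concavity of $-u\log u$ then gives

$$H(q_s)+H(q_s')\le H(q_s^\vee)+H(q_s^\wedge).$$

Thus $F(q)+F(q')\le F(q^\vee)+F(q^\wedge)$.

The rest is the usual argument for partial optimization on a lattice [15]. If $q$ and $q'$ attain $U(x)$ and $U(y)$, then $q^\vee$ is feasible for $U(x\vee y)$ and $q^\wedge$ is feasible for $U(x\wedge y)$. Hence $U$ is supermodular. The same argument applies to $L$.

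**Hard constraints.** Suppose that continuous functions on a compact set decrease pointwise to a limit, which may take the value $-\infty$. Then their maxima decrease to the maximum of the limit. This follows by intersecting their nested compact superlevel sets. Applied to eqs. (4) and (5), it justifies the limits in Thms. 3 and 4.

To complete the proof of Prop. 2, let $f\ge0$ be log-supermodular and non-zero. For $0<\varepsilon<1$, define

$$f_\varepsilon(x):=\sum_{y\in\mathcal X}f(y)\prod_s\varepsilon^{|x_s-y_s|}.$$

The summand is log-supermodular in $(x,y)$. By the four functions theorem [1], summing a log-supermodular function over some of its variables preserves log-supermodularity. Thus $f_\varepsilon$ is positive and log-supermodular, and it decreases to $f$ as $\varepsilon\downarrow0$. By the preceding paragraph, its confined mean field values decrease to $U(x)$ and $L(x)$ for each $x$. Applying eq. (12) to $f_\varepsilon$ with $\mu$ fixed, and letting $\varepsilon\downarrow0$, proves it for $f$.
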